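# A Short Analysis of Online Distributed Learning in Strongly Monotone Aggregative Games with Feedback Delays

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper gives a short proof of the dynamic regret and constraint violation bounds of Liu, Lu, Xiao, Wei and Zheng for aggregative games with feedback delays. The setting is theirs: strongly monotone games with compact convex strategy sets and uniform Lipschitz bounds, played over doubly stochastic, jointly connected digraphs. One estimate of the distance to the equilibria controls both metrics. It follows from one consensus lemma and three elementary sums. Under the multiplier bound stated in their problem formulation, we obtain their theorem with a smaller delay term. Their theorem does not list this bound as a hypothesis, and a two-player example shows that it is false without it. Our general estimate does not need the bound, and instead contains the sum of the equilibrium multipliers.**

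***Index Terms*—Aggregative games, dynamic regret, feedback delays, generalized Nash equilibrium.**

## I. INTRODUCTION

Competition for a shared resource is often modeled as an aggregative game (AG), in which a player's cost depends on the other players only through an average. When costs and constraints change over time, the players must follow a moving generalized Nash equilibrium (GNE), using past observations and messages from their neighbors.

Lu, Li and Wang [2] analyzed a distributed primal-dual method for online games with a fixed coupled constraint. Time-varying constraints were treated in [3], and delayed bandit feedback in [4]. Liu, Lu, Xiao, Wei and Zheng [1] adapted the method of [2] to AGs with delayed feedback on time-varying digraphs. A different algorithm for time-varying delays was later studied in [5].

The proof in [1], which is the only one we know of its theorem, uses six lemmas. It expands the difference between the update and a fixed-point equation into six terms, and treats early and late rounds separately. Like [2]–[4], it then bounds the constraint violation by a second argument, which optimizes over an auxiliary dual variable.

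This paper analyzes the algorithm of [1] without changing it. Its contributions are as follows.

1) We give a self-contained proof with one lemma. Since the equilibrium is feasible, the distance to it bounds the violation as well as the regret, and the second argument disappears. Indexing the updates by the round of their feedback reduces the rest to the usual estimate for projected gradient descent, with one extra sum for the delay.

2) Under the assumptions of [1], including its multiplier bound, we recover its theorem with a better dependence on the delay $\tau$. For learning rates $t^{-l_\alpha}$, $0<l_\alpha<1/2$, the term $\sqrt{\tau}\,T^{1-l_\alpha/2}$ becomes $\sqrt{\tau}\,T^{1-l_\alpha}$.

3) We show that the multiplier bound cannot be omitted. In [1] it is asserted along with the KKT conditions and used in the proof, but it does not follow from the numbered assumptions. Under those assumptions alone, both metrics can grow linearly. We prove an estimate that also covers this case.

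The individual tools are known. The gradient estimate is Zinkevich's [6]. Charging a delay to the movement of the iterates appears in [7]; see [8] for a recent general form. Tracking errors in strongly monotone games are studied in [2], [9]. The two estimates for the dual iterates come from [1], [2], the preservation of averages is as in [10], and the consensus argument is classical [11]. All of these estimates are proved below.

Section II describes the model, Section III states the results, Section IV gives the counterexample, and Section V concludes. The proof of the main theorem is in the Appendix.

*Notations.* $\|\cdot\|$ is the Euclidean norm, $P_\Omega$ is the projection onto $\Omega$, $[z]_+=\max\{z,0\}$, and $\mathrm{col}$ stacks vectors. $\mathcal O(b)$ is a quantity of absolute value at most $Cb$. The constant $C$ may depend on $N$, $l_\alpha$, the sets $\Omega_i$, the maps $\varphi_i$ and the constants in Assumptions 1–3. It never depends on $t$, $T$ or $\tau$.

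## II. PROBLEM FORMULATION

### A. AG with feedback delays

The players form the set $\mathcal V=\{1,\dots,N\}$. At time $t\ge1$ they communicate over a digraph with weight matrix $\mathcal A_t=(a_{ij}^t)$, where $a_{ij}^t>0$ exactly when $i$ receives from $j$. Player $i$ chooses $x_i\in\Omega_i\subset\mathbb R^{n_i}$, and $\Omega=\prod_i\Omega_i$. Its cost is

$$J_{i,t}(x)=h_{i,t}(x_i,s(x)),\qquad s(x)=\frac1N\sum_{j=1}^N\varphi_j(x_j),$$

with $\varphi_j:\mathbb R^{n_j}\to\mathbb R^m$, and its problem is

$$\min_{x_i\in\Omega_i}J_{i,t}(x_i,x_{-i})\quad\text{s.t.}\quad g_t(x):=\sum_{j=1}^Ng_{j,t}(x_j)\le0. \tag{1}$$

Feedback on $J_{i,t}$ and $g_{i,t}$ arrives after the strategy for time $t+\tau$ has been chosen, where $\tau\ge0$ is an integer. Put

$$H_{i,t}(x_i,z)=\nabla_{x_i}h_{i,t}(x_i,z)+\tfrac1N\nabla\varphi_i(x_i)\nabla_zh_{i,t}(x_i,z).$$

Then $H_{i,t}(x_i,s(x))=\nabla_{x_i}J_{i,t}(x)$. Let $F_t(x)$ be the vector obtained by stacking these gradients.

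### B. Assumptions for the AG model

We use the assumptions of [1]. As there, the constants are uniform in $i$ and $t$.

*Assumption 1:* Each $\mathcal A_t$ is doubly stochastic. Its diagonal entries and all its other nonzero entries are at least $a\in(0,1)$. The union of any $Q$ consecutive digraphs is strongly connected.

The condition on the diagonal is part of [10, Assumption 1], from which [1] takes this assumption.

*Assumption 2:*

1) Each $\Omega_i$ is nonempty, convex and compact. For each $t$, some $x\in\Omega$ has $g_t(x)<0$.
2) $J_{i,t}$ is continuously differentiable, and is convex and Lipschitz in $x_i$, with $\|\nabla_{x_i}J_{i,t}\|\le\mu^J$ on $\Omega$.
3) $g_{i,t}$ is convex and continuously differentiable, with $|g_{i,t}|\le L_g$ and $\|\nabla g_{i,t}\|\le l_g$ on $\Omega_i$.
4) $\varphi_i$ is $\mu^\varphi$-Lipschitz.

*Assumption 3:*

1) $(F_t(x)-F_t(x'))^\top(x-x')\ge\mu^F\|x-x'\|^2$ for $x,x'\in\Omega$, where $\mu^F>0$.
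2) $H_{i,t}(x_i,\cdot)$ is $\mu^H$-Lipschitz on $\mathbb R^m$ for each $x_i\in\Omega_i$.

A variational inequality with a continuous, strongly monotone map on a nonempty closed convex set has a unique solution [12, Theorem 2.3.3]. For $F_t$ on $\{x\in\Omega:g_t(x)\le0\}$, this solution is the variational GNE $x_t^*$. By Slater's condition, there is a multiplier $\lambda_t^*\ge0$ such that

$$\begin{gathered}g_t(x_t^*)\le0,\qquad\lambda_t^*g_t(x_t^*)=0,\\ \big(F_t(x_t^*)+\lambda_t^*\nabla g_t(x_t^*)\big)^\top(x-x_t^*)\ge0\quad\text{for all }x\in\Omega.\end{gathered} \tag{2}$$

Let $\alpha_t=t^{-l_\alpha}$ be the learning rate. In [1, Eq. (2)], the last condition is written as

$$x_t^*=P_\Omega\big(x_t^*-\alpha_tF_t(x_t^*)-\alpha_t^2y_t^*\nabla g_t(x_t^*)\big),$$

with $y_t^*\le C_y$ for a constant $C_y$. Thus $\lambda_t^*=\alpha_ty_t^*$, and the multiplier bound of [1] reads

$$\lambda_t^*\le C_y\alpha_t\quad\text{for all }t\ge1. \tag{3}$$

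This is a real restriction, since it forces $\lambda_t^*\to0$. We assume it only in Corollary 1.

### C. Two metrics

The dynamic regret of player $i$ and the constraint violation are

$$\mathcal R_i^T=\sum_{t=1}^T\big(J_{i,t}(x_{i,t},x_{-i,t}^*)-J_{i,t}(x_t^*)\big),\qquad\mathcal R_g^T=\Big[\sum_{t=1}^Tg_t(x_t)\Big]_+. \tag{4}$$

We bound them in terms of

$$\Theta^T=\sum_{t=1}^T\sum_{i=1}^N\|x_{i,t+1}^*-x_{i,t}^*\|,\qquad\Lambda^T=\sum_{t=1}^T\lambda_t^*.$$

## III. MAIN RESULTS

We write the algorithm of [1] with $t$ replaced by $t+\tau$. For $1\le t\le\tau+1$, set $x_{i,t}=x_{i,1}\in\Omega_i$, $\eta_{i,t}=\varphi_i(x_{i,1})$ and $y_{i,t}=0$. For all $t\ge1$, let $\tilde\eta_{i,t}=\sum_ja_{ij}^t\eta_{j,t}$ and $\tilde y_{i,t}=\sum_ja_{ij}^ty_{j,t}$, and update

$$\begin{aligned}
v_{i,t}&=H_{i,t}(x_{i,t},\tilde\eta_{i,t})+\alpha_t\tilde y_{i,t+\tau}\nabla g_{i,t}(x_{i,t}),\\
x_{i,t+\tau+1}&=(1-\alpha_t)x_{i,t+\tau}+\alpha_tP_{\Omega_i}(x_{i,t+\tau}-\alpha_tv_{i,t}),\\
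\eta_{i,t+\tau+1}&=\tilde\eta_{i,t+\tau}+\varphi_i(x_{i,t+\tau+1})-\varphi_i(x_{i,t+\tau}),\\
y_{i,t+\tau+1}&=\big[(1-\alpha_t^2)\tilde y_{i,t+\tau}+\alpha_tg_{i,t}(x_{i,t})\big]_+.
\end{aligned} \tag{5}$$

By convexity, every $x_t$ lies in $\Omega$.

*Theorem 1:* Let Assumptions 1–3 hold, and let $0<l_\alpha<1/2$. For all $\tau\ge0$ and $T\ge1$, the iterates of (5) satisfy

$$\sum_{t=1}^T\|x_t-x_t^*\|^2\le\mathcal O\big(T^{2l_\alpha}(\Theta^T+1)+T^{1-l_\alpha}+\tau T^{1-2l_\alpha}+\Lambda^T\big). \tag{6}$$

Moreover, for every $i\in\mathcal V$,

$$\max\{\mathcal R_i^T,\mathcal R_g^T\}\le\mathcal O\Big(T^{\frac12+l_\alpha}\sqrt{\Theta^T+1}+T^{1-\frac{l_\alpha}2}+\sqrt\tau\,T^{1-l_\alpha}+\sqrt{T\Lambda^T}\Big). \tag{7}$$

*Proof:* See Appendix B.

*Corollary 1 (the theorem of [1]):* Suppose also that (3) holds. Then, with constants that may also depend on $C_y$,

$$\begin{aligned}\max\{\mathcal R_i^T,\mathcal R_g^T\}&\le\mathcal O\Big(T^{\frac12+l_\alpha}\sqrt{\Theta^T+1}+T^{1-\frac{l_\alpha}2}+\sqrt\tau\,T^{1-l_\alpha}\Big)\\&\le\mathcal O\Big(T^{\frac12+l_\alpha}\sqrt{\Theta^T+1}+\sqrt{\tau+1}\,T^{1-\frac{l_\alpha}2}\Big).\end{aligned} \tag{8}$$

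*Proof:* By (3), $\Lambda^T\le C_yT^{1-l_\alpha}/(1-l_\alpha)$. Substitute this in (7). ∎

The two bounds in [1, Theorem 1] consist of the last line of (8) plus the nonnegative terms $\sqrt{k(\tau)T}/\mu^J$ and $\sqrt{2N\mu^Fk(\tau)T}$, respectively, where $k(\tau)$ is an explicit quadratic in $\tau$. Both therefore follow, and the added terms are unnecessary. If (3) holds and $\Theta^T=o(T^{1-2l_\alpha})$, our bounds are sublinear for $\tau=o(T^{2l_\alpha})$. The condition in [1] is $\tau=o(T^{l_\alpha})$.

*Remark 1:* The proof bounds $\sum_t[g_t(x_t)]_+$, so (7) and (8) also hold for this stricter measure of violation. It also avoids the inequality

$$\Big[\sum_{t=1}^T\alpha_tg_t(x_t)\Big]_+\ge\alpha_T\mathcal R_g^T,$$

which is used in [1, Eq. (29)]. That inequality can fail when the constraint values change sign, for instance when $T=2$ and the values are $-\alpha_2$ and $1$.

## IV. A COUNTEREXAMPLE

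The following example shows that (8) fails if (3) is omitted. Take $N=2$, $\Omega_i=[-1,1]$, $\varphi_i(x_i)=x_i$ and $a_{ij}^t=1/2$. For all $t$, let

$$h_{1,t}=\tfrac12(x_1-2)^2,\qquad h_{2,t}=2(x_2-s)^2,\qquad g_{1,t}=x_1,\qquad g_{2,t}=0.$$

Then $J_{2,t}=\frac12(x_2-x_1)^2$, $H_{1,t}=x_1-2$, $H_{2,t}=2(x_2-z)$ and $F_t(x)=(x_1-2,\,x_2-x_1)$. Assumptions 1–3 hold with $\mu^F=1/2$ and $L_g=1$. By (2), $x_t^*=(0,0)$ and $\lambda_t^*=2$. Hence $\Theta^T=0$.

Fix any $\tau\ge0$ and $l_\alpha\in(0,1/2)$, and start at $(1,1)$. Suppose that all strategies and all estimates $\eta_{i,r}$ equal $1$ up to time $t+\tau$. Lemma 1 in Appendix A gives $\alpha_t\tilde y_{1,t+\tau}\le1$, so

$$v_{1,t}=-1+\alpha_t\tilde y_{1,t+\tau}\le0,\qquad v_{2,t}=0.$$

Both projections in (5) return $1$, so the strategies and estimates do not move. By induction, $x_t=(1,1)$ for all $t$, and

$$\mathcal R_g^T=T,\qquad\mathcal R_2^T=T/2.$$

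The bounds in (8) and in [1, Theorem 1] are $o(T)$ here, so both fail. In contrast, $\Lambda^T=2T$, and (7) gives the correct order.

## V. CONCLUSIONS

Under Assumptions 1–3, one tracking estimate bounds both metrics of the algorithm of [1]. With the multiplier bound (3), it gives the theorem of [1] with a smaller delay term. Without (3), the algorithm can have linear regret and linear violation even in a time-invariant game.

## VI. APPENDIX

Throughout, $\rho$ is the diameter of $\Omega$. We use $\sum_{t=1}^Tt^{-p}\le T^{1-p}/(1-p)$ for $0<p<1$.

### A. A preliminary lemma

Let $z_{i,t}=\mathrm{col}(\eta_{i,t},y_{i,t})$ and $D_t=\max_{i,j}\|z_{i,t}-z_{j,t}\|$. Thus $D_t$ is the diameter of the convex hull of $z_{1,t},\dots,z_{N,t}$.

*Lemma 1:* Under Assumptions 1 and 2, for all $i,j\in\mathcal V$ and $t,T\ge1$,

$$0\le\alpha_t\tilde y_{i,t+\tau}\le L_g, \tag{9}$$

$$\|\tilde\eta_{i,t}-s(x_t)\|\le D_t,\qquad|\tilde y_{i,t}-\tilde y_{j,t}|\le D_t, \tag{10}$$

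$$D_t=\mathcal O(1),\qquad\sum_{t=1}^{T+\tau}D_t=\mathcal O(\tau+T^{1-l_\alpha}). \tag{11}$$

*Proof:* Suppose that all $y_{i,t+\tau}$ lie in $[0,L_g/\alpha_t]$, as they do for $t=1$. Then so do their weighted averages, and

$$0\le y_{i,t+\tau+1}\le(1-\alpha_t^2)L_g/\alpha_t+\alpha_tL_g=L_g/\alpha_t\le L_g/\alpha_{t+1}.$$

This proves (9) by induction.

The columns of $\mathcal A_t$ sum to one, so (5) preserves the identity $\frac1N\sum_i\eta_{i,t}=s(x_t)$. Hence $s(x_t)$ and $\tilde\eta_{i,t}$ both lie in the convex hull of the $\eta_{j,t}$. Likewise, each $\tilde y_{i,t}$ lies in the convex hull of the $y_{j,t}$. This gives (10).

For $t>\tau$, (5) and (9) show that

$$\Big\|z_{i,t+1}-\sum_ja_{ij}^tz_{j,t}\Big\|\le c\,\alpha_{t-\tau},\qquad c=\mu^\varphi\rho+2L_g.$$

Put $B=NQ$ and $\delta=a^B$. Consider the set of nodes reached from node $1$, starting at time $t$. It never shrinks, because the diagonal weights are positive, and it grows at least once in every $Q$ steps until it equals $\mathcal V$. So every entry in the first column of $\mathcal A_{t+B-1}\cdots\mathcal A_t$ is at least $\delta$.

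Consequently, $z_{i,t+B}$ is within $Bc\,\alpha_{t-\tau}$ of a point $\delta z_{1,t}+(1-\delta)q_i$, with $q_i$ in the convex hull of the $z_{j,t}$. Therefore

$$D_{t+B}\le(1-\delta)D_t+2Bc\,\alpha_{t-\tau},\qquad t>\tau. \tag{12}$$

Since $D_t=D_1$ for $t\le\tau+1$, and $D_{t+1}\le D_t+2c$ afterwards, we have $D_t\le D_1+2Bc$ for $t\le\tau+B$. Induction with (12) gives $D_t\le D_1+2Bc/\delta=\mathcal O(1)$ for all $t$. Finally, let $S$ be the sum in (11). Summing (12) over $\tau<t\le\tau+T$ gives

$$S\le\sum_{t=1}^{\tau+B}D_t+(1-\delta)S+2Bc\sum_{t=1}^T\alpha_t,$$

and solving for $S$ proves (11). ∎

### B. Proof of Theorem 1

Write

$$u_t=x_{t+\tau},\qquad\lambda_{i,t}=\alpha_t\tilde y_{i,t+\tau},\qquad p_t=\sum_i\lambda_{i,t}g_{i,t}(x_{i,t}).$$

By Lemma 1, $\|v_{i,t}\|\le\mu^J+\mu^HD_t+L_gl_g$. So $v_t=\mathrm{col}(v_{1,t},\dots,v_{N,t})$ satisfies $\|v_t\|\le G$ for some $G=\mathcal O(1)$. The strategy update is

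$$u_{t+1}=(1-\alpha_t)u_t+\alpha_tP_\Omega(u_t-\alpha_tv_t). \tag{13}$$

*One round.* By (10), Assumption 3, the convexity of $g_{i,t}$ and $\lambda_{i,t}\ge0$,

$$v_t^\top(x_t-x_t^*)\ge F_t(x_t)^\top(x_t-x_t^*)-\mathcal O(D_t)+p_t-\sum_i\lambda_{i,t}g_{i,t}(x_{i,t}^*).$$

By strong monotonicity and (2), the first term on the right is at least $\mu^F\|x_t-x_t^*\|^2-\sqrt N\,l_g\rho\,\lambda_t^*$. By (10), the last sum is at most $\lambda_{1,t}g_t(x_t^*)+NL_gD_{t+\tau}$, and here $\lambda_{1,t}g_t(x_t^*)\le0$. Hence

$$\mu^F\|x_t-x_t^*\|^2\le v_t^\top(u_t-x_t^*)+G\|u_t-x_t\|-p_t+\mathcal O(D_t+D_{t+\tau}+\lambda_t^*). \tag{14}$$

We now sum each of the first three terms on the right over $1\le t\le T$.

*The gradient term.* Apply the convexity of $\|\cdot\|^2$ and the nonexpansiveness of $P_\Omega$ to (13):

$$\begin{aligned}\|u_{t+1}-x_t^*\|^2&\le(1-\alpha_t)\|u_t-x_t^*\|^2+\alpha_t\|u_t-\alpha_tv_t-x_t^*\|^2\\&\le\|u_t-x_t^*\|^2-2\alpha_t^2v_t^\top(u_t-x_t^*)+\alpha_t^3G^2.\end{aligned}$$

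Let $e_t=\|u_t-x_t^*\|^2\le\rho^2$. The left side is at least $e_{t+1}-2\rho\|x_{t+1}^*-x_t^*\|$. Also,

$$\sum_{t=1}^T\alpha_t^{-2}(e_t-e_{t+1})\le\sum_{t=1}^T\big(t^{2l_\alpha}-(t-1)^{2l_\alpha}\big)e_t\le\rho^2T^{2l_\alpha}.$$

Dividing by $\alpha_t^2$ and summing therefore gives

$$2\sum_{t=1}^Tv_t^\top(u_t-x_t^*)\le(\rho^2+2\rho\,\Theta^T)T^{2l_\alpha}+G^2\sum_{t=1}^T\alpha_t. \tag{15}$$

*The delay term.* Since $u_r=P_\Omega(u_r)$, (13) gives $\|u_{r+1}-u_r\|\le G\alpha_r^2$. The vector $u_t-x_t$ is the sum of the increments $u_{r+1}-u_r$ over $\max\{1,t-\tau\}\le r<t$. Each $r$ occurs for at most $\tau$ values of $t$, so

$$\sum_{t=1}^T\|u_t-x_t\|\le G\tau\sum_{r=1}^T\alpha_r^2. \tag{16}$$

*The dual term.* Since $\tilde y_{i,t+\tau}\ge0$, (5) gives

$$0\le y_{i,t+\tau+1}\le|\tilde y_{i,t+\tau}+\alpha_tg_{i,t}(x_{i,t})|.$$

Square this and sum over $i$. Double stochasticity and Jensen's inequality give $\sum_i\tilde y_{i,t+\tau}^2\le\sum_iy_{i,t+\tau}^2$, so

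$$\sum_iy_{i,t+\tau+1}^2\le\sum_iy_{i,t+\tau}^2+2p_t+NL_g^2\alpha_t^2.$$

Since $y_{i,\tau+1}=0$, telescoping yields

$$-2\sum_{t=1}^Tp_t\le NL_g^2\sum_{t=1}^T\alpha_t^2. \tag{17}$$

Sum (14) over $t$ and insert (11) and (15)–(17). Since $1\le T^{1-2l_\alpha}\le T^{1-l_\alpha}$, the result is (6).

*The two metrics.* The Lipschitz bounds and $g_t(x_t^*)\le0$ give

$$\mathcal R_i^T\le\mu^J\sum_{t=1}^T\|x_t-x_t^*\|,\qquad\mathcal R_g^T\le\sum_{t=1}^T[g_t(x_t)]_+\le\sqrt N\,l_g\sum_{t=1}^T\|x_t-x_t^*\|.$$

By the Cauchy–Schwarz inequality, $\sum_t\|x_t-x_t^*\|\le\big(T\sum_t\|x_t-x_t^*\|^2\big)^{1/2}$. Thus (7) follows from (6). ∎

## REFERENCES

[1] P. Liu, K. Lu, F. Xiao, B. Wei, and Y. Zheng, "Online distributed learning for aggregative games with feedback delays," *IEEE Transactions on Automatic Control*, vol. 68, pp. 6385–6392, 2023, doi: 10.1109/TAC.2023.3237781. Statements and equation numbers refer to the accepted author's version.

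[2] K. Lu, G. Li, and L. Wang, "Online distributed algorithms for seeking generalized Nash equilibria in dynamic environments," *IEEE Transactions on Automatic Control*, vol. 66, no. 5, pp. 2289–2296, 2021.

[3] M. Meng, X. Li, Y. Hong, J. Chen, and L. Wang, "Decentralized online learning for noncooperative games in dynamic environments," arXiv:2105.06200, 2021.

[4] M. Meng, X. Li, and J. Chen, "Decentralized Nash equilibria learning for online game with bandit feedback," arXiv:2204.09467, 2022.

[5] B. Liu, G. Wen, X. Fang, T. Huang, and G. Chen, "Distributed online generalized Nash equilibrium learning in multi-cluster games: A delay-tolerant algorithm," arXiv:2407.03578, 2024.

[6] M. Zinkevich, "Online convex programming and generalized infinitesimal gradient ascent," in *Proceedings of the 20th International Conference on Machine Learning*, 2003, pp. 928–936.

[7] J. Langford, A. J. Smola, and M. Zinkevich, "Slow learners are fast," in *Advances in Neural Information Processing Systems 22*, 2009.

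[8] A. Ryabchenko, I. Attias, and D. M. Roy, "A reduction from delayed to immediate feedback for online convex optimization with improved guarantees," arXiv:2602.02634, 2026.

[9] B. Duvocelle, P. Mertikopoulos, M. Staudigl, and D. Vermeulen, "Multiagent online learning in time-varying games," *Mathematics of Operations Research*, vol. 48, no. 2, pp. 914–941, 2023.

[10] S. Lee and M. M. Zavlanos, "On the sublinear regret of distributed primal-dual algorithms for online constrained optimization," arXiv:1705.11128, 2017.

[11] J. N. Tsitsiklis, D. P. Bertsekas, and M. Athans, "Distributed asynchronous deterministic and stochastic gradient optimization algorithms," *IEEE Transactions on Automatic Control*, vol. 31, no. 9, pp. 803–812, 1986.

[12] F. Facchinei and J.-S. Pang, *Finite-Dimensional Variational Inequalities and Complementarity Problems*. Springer, 2003.
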